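# A short proof of the almost sure χ² rate for adaptive estimation in the Hall model

Claude

*Autonomous unpublished manuscript*

**Abstract** Politis, Vasiliev and Vorobeychikov gave an almost sure rate for the χ² divergence between a Hall distribution and its adaptive estimator when the second order parameter ρ is known. We derive their theorem from one elementary bound for the square root of the empirical tail function. We work under their regularity assumption, which we verify whenever the density is positive at its left endpoint. The proof applies to their estimator with any strongly consistent pilot, including their own after a necessary correction of its truncation level. It also shows that the loss of ε in their exponent is unnecessary.

## 1 Introduction

Distributions with power tails are standard models for large insurance claims and financial returns. The classical estimator of their index is due to Hill [7]. Rates of estimation under a second order expansion of the tail were found by Hall [5] and by Hall and Welsh [6]. Grama and Spokoiny [4] obtained rates in probability for the Kullback–Leibler loss of a fitted Pareto tail.

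The index can also be estimated by the logarithm of the ratio of two empirical tail probabilities. Carpentier and Kim [2] bounded the bias and the random error of this statistic at a fixed threshold, using Bernstein's inequality. They proved its strong consistency at the threshold $\log n$ and analysed a Lepski-type choice of the threshold. For a known second order parameter they also sketched a plug-in choice, based on a pilot with error $O(1/\log n)$. Discrete distributions are treated in [1].

Politis, Vasiliev and Vorobeychikov [9] considered a two-stage estimator of this type in the Hall model. Their Theorem 1 states that the χ² divergence is almost surely $o(n^{-(\rho+1)/(\rho+2)+\varepsilon})$ for a suitable tuning number $p_\varepsilon$. Their argument uses high moments of a truncated statistic, Burkholder's inequality, a polynomial rate for the pilot, conditioning on the pilot sample, and a comparison of random and deterministic normalizations.

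In this paper these steps are replaced by one bound that holds at all thresholds simultaneously. A random threshold can then be substituted directly, and the pilot needs neither a rate nor independence from the rest of the sample. The only probabilistic tools are Markov's inequality and the Borel–Cantelli lemma.

The ingredients are classical. The square root form of the binomial tail bound is due to Okamoto [8], and we reprove it by Chernoff's method [3]. It is made uniform by the grid argument of the Glivenko–Cantelli theorem; for finer results on relative errors of empirical distributions see Wellner [10]. The division of the error into two terms and the pilot at the threshold $\log n$ are as in [2].

## 2 Adaptive estimation of the distribution

Let $X_1,X_2,\dots$ be i.i.d. with the Hall tail function

$$P(x)=1-F_\gamma(x)=C_1x^{-\gamma}+C_2x^{-1/\alpha},\qquad x\ge c>0,$$

where $P(c)=1$, $C_1>0$, $C_2\in\mathbb R$, and $\gamma^{-1}=\alpha+\theta$ with $\alpha,\theta>0$. Put $\rho=\theta/\alpha-1>-1$. Then $1/\alpha=\gamma(\rho+2)$, so

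$$P(x)=C_1x^{-\gamma}\bigl(1+O(x^{-\gamma(\rho+1)})\bigr),\qquad x\to\infty. \tag{1}$$

Replacing $\gamma$ by a nearby value $g$ in the density $f_\gamma$ gives a function

$$f_g(x)=A_1(g)x^{-1-g}+A_2(g)x^{-1-b(g)},\qquad x\ge c. \tag{2}$$

Here $A_1(g)=C_1g$ and $A_2(g)=C_2b(g)$, and $b(g)$ equals $1/\alpha$, $(\rho+2)g$ or $g/(1-\theta g)$ according as $\alpha$, $\rho$ or $\theta$ is held fixed. One may also divide $f_g$ by its integral. The proof covers all these conventions, since it uses only that $A_1,A_2,b$ are continuously differentiable near $\gamma$. As in [9], the loss is

$$\chi^2(F_\gamma,F_g)=\int_c^\infty\frac{(f_g(x)-f_\gamma(x))^2}{f_\gamma(x)}\,dx,$$

and the standing hypothesis is the following.

**Assumption (A).** There are $\delta_0>0$ and $K<\infty$ such that

$$\int_c^\infty\frac{(\partial_gf_g(x))^2}{f_\gamma(x)}\,dx\le K\qquad\text{for } |g-\gamma|\le\delta_0 .$$

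**Lemma 1** *Assumption (A) holds if $f_\gamma(c)>0$, and in particular if $C_2\ge0$. Under (A),*

$$\chi^2(F_\gamma,F_g)\le K(g-\gamma)^2\qquad\text{for } |g-\gamma|\le\delta_0. \tag{3}$$

*Proof.* Take $\delta_0$ so small that $g,\,b(g)\ge4\gamma/5$ for $|g-\gamma|\le\delta_0$. Differentiating (2) in $g$ introduces only bounded coefficients and a factor $\log x$. Hence $\partial_gf_g(x)=O(x^{-1-3\gamma/4})$, uniformly in these $g$ and in $x\ge c$. The function $x^{1+\gamma}f_\gamma(x)$ is monotone and tends to $C_1\gamma>0$, so it is bounded away from zero if $f_\gamma(c)>0$. The integrand in (A) is then $O(x^{-1-\gamma/2})$, which proves (A).

To get (3), write $f_g-f_\gamma=\int_\gamma^g\partial_hf_h\,dh$, apply the Cauchy–Schwarz inequality, divide by $f_\gamma$ and integrate in $x$. ∎

The boundary case $f_\gamma(c)=0$ is treated in Section 4.

We now define the estimator. Let $m_n$ be integers with $0\le m_n\le n/2$ for large $n$, and put

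$$P_n(x)=\frac1{n-m_n}\sum_{k=m_n+1}^n\mathbf 1(X_k\ge x),\qquad \gamma_n(x)=\log\frac{P_n(x)}{P_n(\mathrm ex)}.$$

The simplest choice is $m_n=0$. In [9] the first $m_n=[n^\kappa]$ observations, $0<\kappa<1$, are reserved for the pilot.

Given $\rho$, a number $p\ge1$ and a pilot estimator $\tilde\gamma_n$, set

$$\hat\gamma_n=\gamma_n\bigl(n^{a/\tilde\gamma_n}\bigr),\qquad a=\frac{p}{2p(\rho+2)-1}. \tag{4}$$

This is the estimator (15)–(16) of [9]. Undefined expressions may be given arbitrary values, because the proof shows that almost surely they occur for only finitely many $n$.

**Theorem 1** *Let Assumption (A) hold and let $p\ge1$. Let $\tilde\gamma_n$ be any pilot with $\tilde\gamma_n\to\gamma$ a.s.; one such pilot is $\gamma_n(\log n)$. Then*

$$\lim_{n\to\infty}n^\lambda\chi^2(F_\gamma,F_{\hat\gamma_n})=0\quad\text{a.s. for every }\lambda<2a(\rho+1). \tag{5}$$

*In particular, for every $\varepsilon\ge0$,*

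$$\lim_{n\to\infty}n^{\frac{\rho+1}{\rho+2}-\varepsilon}\chi^2(F_\gamma,F_{\hat\gamma_n})=0\quad\text{a.s.} \tag{6}$$

For $\varepsilon>0$, (6) is the conclusion of Theorem 1 of [9], and any $p\ge1$ serves as $p_\varepsilon$.

## 3 Estimation of the tail index in the Hall model

Put $d_n=\sqrt{(\log n)/n}$.

**Lemma 2** *Almost surely,*

$$\sup_{x\ge c}\Bigl|\sqrt{P_n(x)}-\sqrt{P(x)}\Bigr|=O(d_n).$$

*Proof.* Fix $x\ge c$ and write $N=n-m_n$ and $u=\sqrt{P(x)}$. The variable $S=NP_n(x)$ is binomial with parameters $N$ and $u^2$. For $v>0$ and $z=v/u$, the inequalities $1+y\le \mathrm e^y$ and $\log z\ge1-1/z$ give

$$E\,z^{S-Nv^2}=\bigl(1+u^2(z-1)\bigr)^Nz^{-Nv^2}\le \mathrm e^{Nu^2(z-1)-Nv^2(1-1/z)}=\mathrm e^{-N(u-v)^2}.$$

The variable $z^{S-Nv^2}$ is at least 1 if $\sqrt{P_n(x)}\ge v>u$, and also if $\sqrt{P_n(x)}\le v<u$. Markov's inequality with $v=u\pm t$ therefore yields

$$\Pr\Bigl(\bigl|\sqrt{P_n(x)}-\sqrt{P(x)}\bigr|>t\Bigr)\le2\mathrm e^{-Nt^2},\qquad t>0.$$

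(If $u-t\le0$, the lower deviation is impossible.)

Apply this with $t=3d_n$ at the $n$ points $y_j$ defined by $\sqrt{P(y_j)}=j/n$, $1\le j\le n$. For large $n$ we have $N\ge n/2$, so these probabilities add up to at most $2n^{-7/2}$. By the Borel–Cantelli lemma, almost surely all $n$ deviations are at most $3d_n$ for large $n$.

Both $\sqrt{P_n}$ and $\sqrt P$ are nonincreasing and vanish at $y_0=\infty$, and $\sqrt P$ changes by $1/n$ between neighbouring points $y_j$. So the supremum is at most $3d_n+1/n$. ∎

*Proof of Theorem 1.* Fix an outcome for which Lemma 2 holds. The rest of the argument is deterministic.

Let $x_n$ be any positive numbers such that

$$\eta_n:=x_n^{-\gamma(\rho+1)}+d_nx_n^{\gamma/2}\to0 .$$

By Lemma 2 and (1),

$$\sqrt{P_n(x_n)}=\sqrt{C_1}\,x_n^{-\gamma/2}\bigl(1+O(\eta_n)\bigr),$$

and the same holds with $\mathrm ex_n$ in place of $x_n$. Dividing the two relations and taking logarithms, we obtain

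$$\gamma_n(x_n)=\gamma+O(\eta_n). \tag{7}$$

The choice $x_n=\log n$ shows that $\gamma_n(\log n)\to\gamma$.

Now suppose that $\tilde\gamma_n\to\gamma$, and take $x_n=n^{a/\tilde\gamma_n}$, so that $x_n^\gamma=n^{a+o(1)}$. Since $1/a=2\rho+4-1/p$, we have

$$\frac1{2\rho+4}<a\le\frac1{2\rho+3}. \tag{8}$$

The upper bound says that $(1-a)/2\ge a(\rho+1)$. Hence

$$\eta_n=n^{-a(\rho+1)+o(1)}+n^{-(1-a)/2+o(1)}=n^{-a(\rho+1)+o(1)} .$$

By (7) and (3),

$$\chi^2(F_\gamma,F_{\hat\gamma_n})\le n^{-2a(\rho+1)+o(1)},$$

which proves (5). The lower bound in (8) gives $2a(\rho+1)>(\rho+1)/(\rho+2)$, and (6) follows. ∎

## 4 Remarks on the procedure

**The pilot of [9].** Let $m=[n^\kappa]$, and let $Q_m$ be the empirical tail function of $X_1,\dots,X_m$. For a known bound $\gamma_0\ge\gamma$, put $\tilde x_m=m^{a/\gamma_0}$. Formulas (12)–(13) of [9] define the pilot

$$\min\Bigl\{\log\frac{Q_m(\tilde x_m)}{Q_m(\mathrm e\tilde x_m)}\cdot\mathbf 1\bigl(Q_m(\mathrm e\tilde x_m)\ge1/\log m\bigr),\ \gamma_0\Bigr\}.$$

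The level $1/\log m$ has to be changed. Lemma 2, with no observations discarded, gives

$$Q_m(\mathrm e\tilde x_m)=O\bigl(m^{-a\gamma/\gamma_0}+d_m^2\bigr)=o(1/\log m)\quad\text{a.s.}$$

So the pilot as printed is eventually zero, and the threshold in (4) is then undefined.

It is enough to replace $1/\log m$ by $1/m$, so that the indicator only excludes a zero denominator. Indeed, $\tilde x_m\to\infty$ and $\tilde x_m^\gamma\le m^a$, where $a<1$ by (8). Hence (7) applies to $Q_m$, and the corrected pilot tends to $\min\{\gamma,\gamma_0\}=\gamma$ a.s. With this correction, Theorem 1 covers the procedure of [9] for all $p\ge1$, $\kappa\in(0,1)$ and $\gamma_0\ge\gamma$.

**A density vanishing at the endpoint.** If $f_\gamma(c)=0$, then $C_2<0$ and $x^{1+\gamma}f_\gamma(x)$ has a positive derivative. Thus $f_\gamma(x)\asymp x-c$ on $[c,c+1]$. Under each convention listed after (2), the function $g\mapsto f_g(c)$ is analytic near $\gamma$, so there are two cases.

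- It vanishes identically. Then $\partial_gf_g(x)=O(x-c)$ uniformly on $[c,c+1]$, and the bounds of Lemma 1 apply on $[c+1,\infty)$. So (A) holds and Theorem 1 applies.
- It is nonzero for all $g\ne\gamma$ near $\gamma$. Then $\chi^2(F_\gamma,F_g)=\infty$ for all these $g$.

Assumption (A) therefore excludes only those Hall models in which the loss is infinite at every nearby wrong value of the index.

**The exponent.** For $p=1$, (5) holds for every $\lambda<2(\rho+1)/(2\rho+3)$. This limiting value is the Hall–Welsh exponent [6] for the squared error of the index in the larger model with an unspecified remainder of the order in (1). No optimality is claimed within the parametric family (2).

## References

1. BERTAIL, P., CLÉMENÇON, S. and FERNÁNDEZ, C. (2024). Tail index estimation for discrete heavy-tailed distributions with application to statistical inference for regular Markov chains. arXiv:2407.05281.
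2. CARPENTIER, A. and KIM, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25** 1133–1144. arXiv:1309.2585.
3. CHERNOFF, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.
4. GRAMA, I. and SPOKOINY, V. (2008). Statistics of extremes by oracle estimation. *Ann. Statist.* **36** 1619–1648.
5. HALL, P. (1982). On some simple estimates of an exponent of regular variation. *J. Roy. Statist. Soc. Ser. B* **44** 37–42.
6. HALL, P. and WELSH, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.
7. HILL, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3** 1163–1174.
8. OKAMOTO, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* **10** 29–35.
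9. POLITIS, D. N., VASILIEV, V. A. and VOROBEYCHIKOV, S. E. (2018). Adaptive estimation of heavy tail distributions with application to Hall model. In *Nonparametric Statistics*. Springer Proc. Math. Stat. **250** 159–169.
10. WELLNER, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* **45** 73–88.
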